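\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=1.0in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Nesterov's Method without Line Search for Weakly-Quasi-Convex Functions: Sharp Rates under a H\"older Continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Nesterov's method and the heavy-ball method, with a suitable constant stepsize and momentum coefficients fixed in advance, are globally accelerated on smooth weakly-quasi-convex functions with a Lipschitz Hessian. They need no line search, function values, restarts or randomization, and no additional bound on negative curvature. More generally, let $f:\R^n\to\R$ be $L$-smooth and $\gamma$-weakly-quasi-convex, let its Hessian be H\"older continuous with exponent $\nu\in(0,1]$ and constant $M$, and start within distance $R$ of the minimizer. With a stepsize chosen from these parameters, and from $N$ if $\nu<1$, the error after $N$ gradients is
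\[
O\left(\frac{LR^2}{(\gamma N)^2}+\frac{MR^{2+\nu}}{(\gamma N)^{1+\nu}}\right).
\]
For large $N$ and dimension of order $N$, no deterministic method that uses only gradients improves on this by more than a factor depending on $\gamma$ and $\nu$. The second term remains even if Hessians are supplied. Thus, on the H\"older scale, a Lipschitz Hessian is exactly what such methods need to reach the rate $1/N^2$. We also obtain accelerated linear convergence for weakly-quasi-strongly-convex functions with a Lipschitz Hessian.
\end{abstract}

\section{Introduction}

Nesterov's \emph{accelerated gradient method}~\cite{Nes83} evaluates one gradient per iteration and combines it with the past through coefficients chosen before the run. It is often applied in this form to nonconvex problems, although its classical analysis depends on convexity. A natural class in which to seek global guarantees is that of \emph{weakly-quasi-convex}, or \emph{quasar-convex}, functions. Hardt {\em et al.}~\cite{HMR} identified it in the learning of dynamical systems, and it contains the star-convex functions of~\cite{NP}.

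Acceleration on this class has been obtained by changing the method. Guminov {\em et al.}~\cite{GGK} minimize over a subspace at each iteration. Nesterov {\em et al.}~\cite{NGGD} use a line search. So do Bu and Mesbahi~\cite{BM}, whose \emph{weak estimate sequences} are the starting point of this paper. Hinder {\em et al.}~\cite{HSS} carry out the search by bisection on function values, at a logarithmic cost, and Mart\'inez-Rubio~\cite{MR} extends this approach to constraints. Wang and Wibisono~\cite{WW} replace the search by random coefficients. Zhang {\em et al.}~\cite{ZSJ} approach the accelerated linear rate near the minimizer with high-order integrators. For the original iteration, the accelerated rates known to us~\cite{HADR,GW} require the function to be almost convex. With smoothness constant $L$ and growth constant $\mu$, its negative curvature may be at most of order $\sqrt{\mu L}$.

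This leaves open whether the original iteration is accelerated when the function is far from convex. The objectives behind the theory, such as those of system identification and the linear quadratic regulator (LQR) cost that motivated~\cite{BM}, have many more derivatives than the analyses use. It is therefore natural to ask whether regularity can do the work of the line search.

We show that it can, and we determine how much is needed. Let $f$ be $L$-smooth and $\gamma$-weakly-quasi-convex with an $M$-Lipschitz Hessian, and let $R$ bound the initial distance to the minimizer. Then Nesterov's iteration, with a constant stepsize of order $1/(L+MR)$ and momentum $k/(k+1+100/\gamma)$, has error $O((L+MR)R^2/(\gamma k)^2)$ at every iteration. The same proof covers the heavy-ball method, $\nu$-H\"older Hessians (Theorem~\ref{thm:upper}) and linear rates (Theorem~\ref{thm:linear}). For $\nu<1$ the rate is $N^{-(1+\nu)}$, with a stepsize that depends on the horizon $N$. We then prove a matching lower bound for all deterministic methods that use only gradients, for fixed $\gamma$ and $\nu$, large $N$ and high dimension (Corollary~\ref{cor:minimax}). It covers adaptive stepsizes and gradient-based restarts.

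\section{Preliminaries}

We study $\min_{x\in\R^n}f(x)$, where $f$ has a minimizer $x^*$ and $f^*=f(x^*)$. Norms are Euclidean, or operator norms for higher derivatives. The function is $L$-smooth if $\nabla f$ is $L$-Lipschitz.

\begin{definition}[\cite{HMR,BM,HSS}]
Let $\gamma\in(0,1]$ and $\mu\ge0$. The class $\ca W_{L,\gamma,\mu}$ consists of the $L$-smooth functions that have a minimizer $x^*$ with
\begin{equation}\label{eq:wqc}
\ip{\nabla f(x)}{x-x^*}\ge\gamma\Big(f(x)-f^*+\frac\mu2\|x-x^*\|^2\Big)\qquad\text{for all }x.
\end{equation}
Its members are $\gamma$-weakly-quasi-convex if $\mu=0$, and weakly-quasi-strongly-convex if $\mu>0$. The class $\ca{WQ}_{L,\gamma,\mu}$ consists of the $f\in\ca W_{L,\gamma,0}$ with $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$.
\end{definition}

From now on $x^*$ is the minimizer in~\eqref{eq:wqc}.

\begin{definition}
For $\nu\in(0,1]$, the class $\ca H_{M,\nu}$ consists of the $C^2$ functions with
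\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu\qquad\text{for all }x,y.
\]
\end{definition}

\section{Relationships between function classes}

As observed in~\cite{BM}, $\ca{WQ}_{L,\gamma,\mu}\subseteq\ca W_{L,\gamma/2,\mu}$, since quadratic growth bounds the bracket in~\eqref{eq:wqc} by $2(f(x)-f^*)$. It therefore suffices to treat $\ca W_{L,\gamma,\mu}$.

Membership in $\ca H_{M,\nu}$ does not make these functions almost convex. For every $\mu\in(0,1]$, the function $x_1^2+2\sin^2x_1+\mu x_2^2$ lies in $\ca W_{6,1/4,\mu}\cap\ca H_{8,1}$, as follows from $(\sin u)/u\ge-1/4$. Its Hessian has the eigenvalue $-2$ at $x_1=\pi/2$.

We use the Hessian only through the error of the trapezoidal rule.

\begin{lemma}\label{lem:trap}
If $f\in\ca H_{M,\nu}$, then for all $y$ and $\Delta$,
\[
f(y+\Delta)-f(y)\le\frac12\ip{\nabla f(y)+\nabla f(y+\Delta)}{\Delta}+\frac M8\|\Delta\|^{2+\nu}.
\]
\end{lemma}
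\begin{proof}
Put $\varphi(\tau)=f(y+\tau\Delta)$. Integration by parts gives
\[
\varphi(1)-\varphi(0)-\frac{\varphi'(0)+\varphi'(1)}2
=\int_0^{1/2}\Big(\frac12-\tau\Big)\big(\varphi''(\tau)-\varphi''(1-\tau)\big)\,d\tau,
\]
and $|\varphi''(\tau)-\varphi''(1-\tau)|\le M\|\Delta\|^{2+\nu}$.
\end{proof}

\section{Accelerated gradient descent for function class $\ca W_{L,\gamma,0}\cap\ca H_{M,\nu}$}

Throughout this section $f\in\ca W_{L,\gamma,\mu}\cap\ca H_{M,\nu}$. We allow $\mu\ge0$ so that the estimates can be reused in \S\ref{sec:linear}.

\subsection{Weak Estimate Sequence}

The observation of Bu and Mesbahi~\cite{BM} is that an estimate sequence only has to be valid at $x^*$. We use an unnormalized form of their construction. Given a stepsize $s>0$, weights $t_k>0$ and points $y_k$, let
\[
\phi_0(x)=\frac12\|x-x_0\|^2,\qquad
\phi_{k+1}(x)=\phi_k(x)+st_k\big[\gamma(f(y_k)-f^*)+\ip{\nabla f(y_k)}{x-y_k}\big].
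\]

\begin{proposition}\label{prop:wes}
We have $\phi_k(x)=\phi_k^*+\frac12\|x-v_k\|^2$, where $v_0=x_0$ and $v_{k+1}=v_k-st_k\nabla f(y_k)$. Moreover,
\begin{align*}
\phi_{k+1}^*&=\phi_k^*+st_k\big[\gamma(f(y_k)-f^*)+\ip{\nabla f(y_k)}{v_k-y_k}\big]-\frac{s^2t_k^2}2\|\nabla f(y_k)\|^2,\\
\phi_{k+1}(x^*)&\le\phi_k(x^*)-\frac{\gamma\mu st_k}2\|y_k-x^*\|^2.
\end{align*}
\end{proposition}
\begin{proof}
The identities follow by completing the square. The inequality is~\eqref{eq:wqc} at $y_k$.
\end{proof}

The difficult term is $\ip{\nabla f(y_k)}{v_k-y_k}$. Convexity controls it at each step, and so does a line search. We control only its sum over the steps. In a momentum method, $v_k-y_k$ is a multiple of the velocity. The sum therefore resembles a weighted quadrature of $\nabla f$ along the trajectory, which telescopes up to the error in Lemma~\ref{lem:trap}. That error has order $2+\nu$ in the length of a step, while the dissipation caused by damping has order $2$. Damping absorbs the error as long as the steps are short, and the estimate sequence keeps them short.

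\subsection{An algorithm and its convergence}

\begin{algorithm}[H]
\caption{Nesterov's method ($\theta=1$) and the heavy-ball method ($\theta=0$)}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0$, a stepsize $0<s\le1/L$, and weights with $t_0\ge1$ and $0\le t_{k+1}-t_k\le\gamma/100$.
\State Put $c_k=t_k-\theta$ and $\beta_k=c_k/(1+c_{k+1})$. Set $y_0=x_0$ and $p_0=0$.
\For{$k=0,1,2,\dots$}
\State $p_{k+1}=\beta_k\big(p_k-s\nabla f(y_k)\big)$
\State $y_{k+1}=y_k+p_{k+1}-\theta s\nabla f(y_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

For $\theta=1$, putting $x_k=y_k-p_k$ gives the familiar form
\[
x_{k+1}=y_k-s\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k).
\]
For $\theta=0$ the iteration is $y_{k+1}=y_k+\beta_k(y_k-y_{k-1})-\beta_ks\nabla f(y_k)$, with $y_{-1}=y_0$. In both cases, induction shows that $v_k=y_k+c_kp_k$.

For the analysis, replace $f$ by $s(f(x^*+\cdot)-f^*)$. This multiplies $L$, $M$ and $\mu$ by $s$, and gives the \emph{normalized setting}
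\[
s=1,\qquad x^*=0,\qquad f^*=0,\qquad L\le1.
\]
Write $f_k=f(y_k)$, $g_k=\nabla f(y_k)$, $u_k=p_k-g_k$ and $\Delta_k=y_{k+1}-y_k$. Since $0\le f(y_k-g_k)\le f_k-\frac12\|g_k\|^2$, we have $\|g_k\|^2\le2f_k$. With $t_{-1}=t_0$, define
\[
b_k=\frac{c_kt_k}2,\qquad d_k=\frac{t_k(1+c_{k+1})}2,\qquad a_k=b_k+d_{k-1}.
\]
When discussing a single step, we drop the index $k$ and mark the index $k+1$ by a superscript $+$.

Let $\delta=t^+-t$. Then $d-b=t(1+\delta)/2$ and $d-b^+=(t-\delta c^+)/2$. Consequently,
\begin{gather}
\beta d=b,\qquad 0\le d-b^+\le\frac t2,\qquad 2d-b-b^+=t+\frac{\delta(\theta-\delta)}2\ge0.99\,t,\label{eq:coef1}\\
a\ge2b,\qquad 0.495\,t^2\le a\le1.5\,t^2,\qquad a^+-a\le0.03\,\gamma t,\qquad a^+\le2t^2.\label{eq:coef2}
\end{gather}
For the bound on $a^+-a$, add $b^+-b\le\frac\gamma{200}(t+t^+)$ and $d_k-d_{k-1}\le\frac\gamma{200}(2t+1)$.

We use the following energy and dissipation:
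\[
Z=af+b\Big(\|p\|^2-\ip gp-\frac\theta2\|g\|^2\Big),\qquad
D=b\|u\|^2-b^+\|p^+\|^2+\frac{\theta t}2\|g\|^2.
\]
The idea of combining the trapezoidal rule with a corrected energy appears in the work of Marumo and Takeda~\cite{MT1,MT2}. Following Li and Lin~\cite{LL}, they study restarted methods for finding stationary points.

\begin{lemma}\label{lem:energy}
In the normalized setting, $D\ge0.33\,t\|\Delta\|^2$. If $tM\|\Delta\|^\nu\le1/8$, then
\[
Z^+\le Z+0.03\,\gamma tf-\frac D8.
\]
\end{lemma}
\begin{proof}
Since $p^+=\beta u$, $b=\beta d$ and $\beta(2-\beta)\le1$, we have $b\|u\|^2\ge(2d-b)\|p^+\|^2$. By~\eqref{eq:coef1},
\begin{equation}\label{eq:diss}
b\|u\|^2-b^+\|p^+\|^2\ge0.99\,t\|p^+\|^2.
\end{equation}
The first claim follows, because $\|\Delta\|^2=\|p^+-\theta g\|^2\le3\|p^+\|^2+\frac32\theta\|g\|^2$.

Multiply Lemma~\ref{lem:trap} by $a^+=b^++d$, and write
\[
\frac{a^+}2(g+g^+)=dg+b^+g^++\frac{d-b^+}2(g^+-g).
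\]
Using $\|g^+-g\|\le\|\Delta\|$, \eqref{eq:coef1}, \eqref{eq:coef2} and the hypothesis on $\Delta$, we obtain
\[
a^+(f^+-f)\le d\ip g\Delta+b^+\ip{g^+}\Delta+\Big(\frac14+\frac1{32}\Big)t\|\Delta\|^2.
\]
The two inner products satisfy
\[
d\ip g\Delta=b\ip gu-\theta d\|g\|^2,\qquad
\ip{g^+}\Delta\le\ip{g^+}{p^+}+\frac\theta2\big(\|g^+\|^2+\|g\|^2\big).
\]
All terms containing $g^+$ now cancel in $Z^+$. Since $\ip g{u+p}=\|p\|^2-\|u\|^2$, what remains is
\[
Z^+-Z\le(a^+-a)f-\Big[b\|u\|^2-b^+\|p^+\|^2+\frac\theta2(2d-b-b^+)\|g\|^2\Big]+\frac9{32}t\|\Delta\|^2.
\]
The bracket is at least $0.99D$ by~\eqref{eq:coef1} and~\eqref{eq:diss}. The last term is at most $0.86D$ by the first claim.
\end{proof}

We now couple the energy with the weak estimate sequence, by setting
\[
E_k=16Z_k-b_k\|p_k\|^2+\phi_k(x^*)-\phi_k^*=16Z_k-b_k\|p_k\|^2+\frac12\|v_k\|^2.
\]
This is a discrete counterpart of the Lyapunov functions used for damped flows in~\cite{SBC,ADR}.

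\begin{proposition}\label{prop:main}
In the normalized setting, suppose that
\[
R^2\ge\max\{\|x_0\|^2,\,2t_0^2f_0\},\qquad 104\,MR^\nu t_k^{1-\nu}\le1\quad\text{for all }k<N.
\]
Then $0.99\,t_k^2f_k\le E_k\le12.5R^2$ for $k\le N$, and for $k<N$,
\begin{equation}\label{eq:dec}
E_{k+1}\le E_k-\frac{\gamma t_k}2\big(f_k+\mu\|y_k\|^2\big)-D_k.
\end{equation}
\end{proposition}
\begin{proof}
We have $\ip gp\le\frac23\|p\|^2+\frac38\|g\|^2$ and $b\|g\|^2\le af$. Hence $Z\ge\frac18af+\frac13b\|p\|^2$, and at every index
\begin{equation}\label{eq:coercive}
E\ge0.99\,t^2f+2ct\|p\|^2+\frac12\|v\|^2.
\end{equation}
As $p_0=0$, we also have $E_0\le24t_0^2f_0+\frac12\|x_0\|^2\le12.5R^2$.

Suppose that $E\le12.5R^2$ at some index $k<N$. Then~\eqref{eq:coercive} gives $t\|g\|\le5.1R$ and $c\|p\|\le2.5R$. Since $\Delta=\beta p-(\beta+\theta)g$ and $\beta\le c/t\le1$, it follows that
\begin{equation}\label{eq:speed}
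\|\Delta\|\le13R/t.
\end{equation}
Thus $tM\|\Delta\|^\nu\le13MR^\nu t^{1-\nu}\le1/8$, and Lemma~\ref{lem:energy} applies.

Substituting $v-y=cp$ in Proposition~\ref{prop:wes} gives
\[
\phi_{k+1}^*-\phi_k^*=\gamma tf+b\|p\|^2-b\|u\|^2-\frac{\theta t}2\|g\|^2.
\]
Together with the bound on $\phi_{k+1}(x^*)$, this yields
\[
E^+-E\le16(Z^+-Z)+D-\gamma tf-\frac{\gamma\mu t}2\|y\|^2.
\]
Lemma~\ref{lem:energy} now gives~\eqref{eq:dec}. In particular $E^+\le E$, which completes the induction.
\end{proof}

We return to the original scale to state the rate.

\begin{theorem}\label{thm:upper}
Let $f\in\ca W_{L,\gamma,0}\cap\ca H_{M,\nu}$ and $\|x_0-x^*\|\le R$. Run Algorithm~\ref{alg} with $\theta\in\{0,1\}$ and
\[
t_k=1+\frac{\gamma k}{100},\qquad 0<s\le\frac1{L+104\,MR^\nu t_N^{1-\nu}}.
\]
Then $f(y_k)-f^*\le13R^2/(st_k^2)$ for all $k\le N$. With the largest admissible stepsize,
\[
f(y_N)-f^*\le\frac{13LR^2}{(1+\gamma N/100)^2}+\frac{1352\,MR^{2+\nu}}{(1+\gamma N/100)^{1+\nu}}.
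\]
\end{theorem}
\begin{proof}
Here $t_0=1$ and $2s(f(x_0)-f^*)\le sL\|x_0-x^*\|^2\le R^2$. Proposition~\ref{prop:main} therefore applies after normalization.
\end{proof}

For $\nu=1$ the stepsize does not depend on $N$.

\begin{corollary}\label{cor:lip}
Let $f\in\ca W_{L,\gamma,0}\cap\ca H_{M,1}$, $y_0=x_0$ and $\|x_0-x^*\|\le R$. The iteration
\[
x_{k+1}=y_k-\frac{\nabla f(y_k)}{L+104MR},\qquad
y_{k+1}=x_{k+1}+\frac k{k+1+100/\gamma}(x_{k+1}-x_k)
\]
satisfies, for every $k\ge0$,
\[
f(x_{k+1})-f^*\le f(y_k)-f^*\le\frac{13(L+104MR)R^2}{(1+\gamma k/100)^2}.
\]
\end{corollary}

\begin{remark}
When $MR=O(L)$, this has the order of the rate in~\cite{BM}, with one gradient per iteration and no line search. It also avoids the logarithmic factor of~\cite{HSS} and the randomization of~\cite{WW}. Those three results make no assumption on the Hessian. We have not tried to optimize the numerical constants.
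\end{remark}

\section{Linear convergence for function class $\ca W_{L,\gamma,\mu}\cap\ca H_{M,\nu}$}\label{sec:linear}

When $\mu>0$, we stop increasing the momentum at a level set by the condition number.

\begin{theorem}\label{thm:linear}
Let $f\in\ca W_{L,\gamma,\mu}\cap\ca H_{M,\nu}$ with $\mu>0$, and let $\|x_0-x^*\|\le R$. Put
\[
T=\max\Big\{1,\ \sqrt{L/\mu},\ (104\,MR^\nu/\mu)^{1/(1+\nu)}\Big\},\qquad s=\frac1{\mu T^2}.
\]
Run Algorithm~\ref{alg} with $\theta\in\{0,1\}$ and $t_k=\min\{T,1+\gamma k/100\}$. For all $k\ge k_0=\lceil100(T-1)/\gamma\rceil$,
\[
f(y_k)-f^*\le13\,\mu R^2\Big(1-\frac\gamma{200T}\Big)^{k-k_0}.
\]
If also $R^2\ge2(f(x_0)-f^*)/\mu$, the same bound holds with $k_0=0$ for the constant weights $t_k=T$, that is, for constant momentum.
\end{theorem}
\begin{proof}
We have $sL\le1$ and $104\,sMR^\nu T^{1-\nu}\le1$. In both cases Proposition~\ref{prop:main} applies for every $N$. Work in the normalized setting and let $k\ge k_0$. Then $t^+=t=T$, $b^+=b$ and $\mu t^2=1$.

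Since $1-\beta=1/(1+c)\ge1/(2t)$, we have $D\ge b(1-\beta^2)\|u\|^2\ge b\|u\|^2/(2t)$. Hence
\[
b\|p\|^2\le2b\|u\|^2+2b\|g\|^2\le4tD+2t^2f.
\]
Using $|\ip gp|\le\frac12(\|g\|^2+\|p\|^2)$ and $\frac12\|v\|^2\le\|y\|^2+2b\|p\|^2$, we get
\[
E\le32t^2f+25b\|p\|^2+\|y\|^2\le82t^2f+100tD+\|y\|^2.
\]
By~\eqref{eq:dec},
\[
E-E^+\ge\frac\gamma{2t}\big(t^2f+\|y\|^2\big)+D\ge\frac\gamma{200t}E.
\]
The claim follows from $E_{k_0}\le12.5R^2$ and $E_k\ge0.99\,T^2f_k$.
\end{proof}

\begin{remark}
For $\nu=1$, each halving of the bound takes $O\big(\gamma^{-1}\sqrt{1+(L+MR)/\mu}\big)$ gradients. The same holds on $\ca{WQ}_{L,\gamma,\mu}\cap\ca H_{M,1}$. Unlike in~\cite{HADR,GW}, the negative curvature may be of order $L$.

For the heavy-ball method we know of no earlier global bound of this kind under these hypotheses, even for convex $f$. Goujaud {\em et al.}~\cite{GTD} show that no fixed tuning accelerates that method on all smooth strongly convex functions, even with a Lipschitz Hessian. There is no conflict, because their starting point is unrestricted while our stepsize depends on $R$.
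\end{remark}

\section{Lower bounds for function class $\ca W_{L,\gamma,0}\cap\ca H_{M,\nu}$}

A deterministic method with $N$ queries chooses points $x^1,\dots,x^N$ and an output $x^{N+1}$. Each is an arbitrary function of the earlier oracle answers. We take $x_0=0$. The letters $c$ and $C$ now denote positive absolute constants, and $c_\nu$ a positive constant depending only on $\nu$.

We use a resisting oracle~\cite{NY} and a chain of coordinates with a flattened penalty, as in~\cite{CDHS,HSS}. Hiding a change of function value between derivative queries is a device used in one dimension by Chewi {\em et al.}~\cite{CBS}. The additional ingredient here is a coupling of two coordinates that conceals the second one for a prescribed number of queries. These couplings are placed on the edges of binary trees.

\subsection{A concealed coupling}

Fix a nondecreasing $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[\frac34,\infty)$.

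\begin{lemma}\label{lem:coupling}
There is a function $h\in C^\infty(\R)$ with $h'(1)=h''(1)=0$ and the following property. For every $r\ge1$ and every $S\subset\R$ with at most $r$ elements, there is $\Gamma\in C^3(\R^2)$ such that:
\begin{enumerate}
\item[(i)] $\Gamma\ge0$, $\Gamma(0,0)=0$ and $z\,\partial_z\Gamma(z,w)+w\,\partial_w\Gamma(z,w)\ge\frac43\Gamma(z,w)$;
\item[(ii)] $\Gamma(z,w)\ge\frac13(z/w-1)^4$ whenever $|z|\ge0.7$ and $|z/w-1|\le\frac14$;
\item[(iii)] $\|\nabla^2\Gamma\|\le Cr$, and $\Gamma\in\ca H_{Cr^{1+\nu},\nu}$ for every $\nu\in(0,1]$;
\item[(iv)] at each point $(z,1)$ with $z\in S\cup\{1\}$, the gradient and Hessian of $\Gamma$ equal those of $(z,w)\mapsto h(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth function $B(\sigma)$ that is nondecreasing in $|\sigma-1|$, equals $(\sigma-1)^4$ for $|\sigma-1|\le\frac14$, and equals a constant $B_\infty$ for $|\sigma-1|\ge\frac12$. Then $|(\sigma-1)B'(\sigma)|\le CB(\sigma)$. Define $h$ by $h'(z)=2zB(z)$ and $h(0)=0$. We add two small corrections to the homogeneous function $z^2B(z/w)$. Their size is set by an absolute constant $\eta\in(0,1)$, fixed below.

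\emph{First correction.} Choose a smooth $\omega_0:\R\to[0,1]$ that equals $1$ near each point $\ln|\sigma-1|$ with $\sigma\in S\setminus\{1\}$, has support of measure at most $\eta$, and satisfies $|\omega_0^{(j)}|\le C(r/\eta)^j$ for $j=1,2$. To obtain it, mollify the indicator of the $\eta/(4r)$-neighborhood of these points at scale $\eta/(8r)$. Put $\omega(\tau)=\omega_0(\ln|\tau-1|)$ and
\[
P(\sigma)=\int_1^\sigma\big[\rho_\pm(1-\omega(\tau))-\omega(\tau)\big]\tau^2B'(\tau)\,d\tau.
\]
The sign is that of $\sigma-1$, and the constants $\rho_\pm$ are chosen so that $P=0$ for $|\sigma-1|\ge\frac12$.

Between $1$ and $\sigma$ we have $|\tau^2B'(\tau)|\le CB(\sigma)/|\tau-1|$. Passing to the variable $\ln|\tau-1|$ gives the first of the estimates
\[
0\le\int_1^\sigma\omega\,\tau^2B'\,d\tau\le C\eta B(\sigma),\qquad
\frac14B(\sigma)\le\int_1^\sigma\tau^2B'\,d\tau\le\frac94B(\sigma).
\]
The second holds because $B'$ is supported in $[\frac12,\frac32]$. For small $\eta$ we conclude that $0\le\rho_\pm\le C\eta$ and $|P|\le C\eta B$. Since $B'$ has a zero of order three at $1$, we also have $|P^{(j)}|\le C(r/\eta)^{j-1}$ for $j=1,2,3$. By construction,
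\begin{equation}\label{eq:cancel}
P'(\sigma)=-\sigma^2B'(\sigma)\qquad\text{near every point of }S\setminus\{1\}.
\end{equation}

\emph{Second correction.} With $\zeta=\eta(\sigma-1)$, put
\[
Q(\sigma,w)=\sigma^3B'(\sigma)\,\frac{\zeta^2(w-1)^2}{\zeta^2+(w-1)^2},\qquad Q(1,1)=0.
\]
The fraction is at most $\zeta^2$. Its derivative in $w$, multiplied by $w$, has absolute value at most $2|\zeta|$. Hence $|Q|+|w\,\partial_wQ|\le C\eta B(\sigma)$. Near $(1,1)$, the function $Q/\sigma^3$ is homogeneous of degree five in $(\sigma-1,w-1)$ and smooth away from that point. It follows that $Q$ is $C^3$. Its derivatives up to order three are bounded in terms of $\eta$ alone.

\emph{Definition of $\Gamma$.} With $\sigma=z/w$, set
\[
G(z,w)=z^2B(\sigma)+P(\sigma)+Q(\sigma,w),\qquad \Gamma=\chi\big(\sqrt{z^2+w^2}\big)\,G.
\]
Outside the cone $|\sigma-1|<\frac12$ we have $G=B_\infty z^2$, and this formula defines $G$ at $w=0$.

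Let $\ca E=z\partial_z+w\partial_w$, so that $\ca E\sigma=0$. At points of the cone with norm at least $\frac12$ we have $z^2\ge\frac1{20}$. We can therefore fix $\eta$ so small that, at all points of norm at least $\frac12$,
\[
\frac34z^2B\le G\le\frac54z^2B,\qquad \ca EG\ge\frac74z^2B.
\]
These inequalities give (i), because $\chi$ is nondecreasing, and they give (ii).

On the same part of the cone, $\sigma$ has bounded derivatives of orders one to three. The function $z^2B(\sigma)$ is smooth away from the origin and homogeneous of degree two. Thus $\|\nabla^2\Gamma\|\le Cr$ and $\|\nabla^3\Gamma\|\le Cr^2$. Since $\min\{r,r^2\delta\}\le r^{1+\nu}\delta^\nu$ for $\delta\ge0$, this proves (iii).

For (iv), note that $\Gamma=G$ near the line $w=1$. Let $z\in S\setminus\{1\}$ and $G_0=z^2B(\sigma)+P(\sigma)$. By~\eqref{eq:cancel}, near $(z,1)$,
\[
\partial_zG_0=2zB(\sigma)+\frac{w^2-1}w\,\sigma^2B'(\sigma),\qquad
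\partial_wG_0=-\frac{w^2-1}w\,\sigma^3B'(\sigma).
\]
At $(z,1)$ the first and second derivatives of $G_0$ therefore agree with those of $h(z)$, except that $\partial_w^2G_0=-2z^3B'(z)$. The only nonzero first or second derivative of $Q(z/w,w)$ there is the second one in $w$, which equals $2z^3B'(z)$. Finally, $G$ vanishes to fourth order at $(1,1)$, so (iv) holds there too.
\end{proof}

\subsection{A hard function and the resisting oracle}

Given $\gamma$ and $N$, put $q=\max\{1,\lfloor1/(4\gamma)\rfloor\}$. Let $J\ge1$ be the least integer for which $m=2^{J+1}-1$ is at least $2N/q$. Then
\begin{equation}\label{eq:sizes}
\frac1{8\gamma}\le q\le\frac1\gamma,\qquad m\le\frac{4N}q+3\le32(2+\gamma N).
\end{equation}
Split the indices $1,\dots,qm$ into $q$ consecutive blocks of size $m$. Identify each block with a complete binary tree of depth $J$, listed in the order left subtree, right subtree, root. The roots are $m,2m,\dots,qm$. A node $i$ of depth $j=j(i)\ge1$ has a parent $\pi(i)$ with
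\[
0<\pi(i)-i\le r_j:=2^{J+1-j}.
\]
For each such node, let $\Gamma_i$ be given by Lemma~\ref{lem:coupling} for a set $S_i$ of at most $r_{j(i)}$ points. The oracle will choose these sets.

Put $\psi(u)=3\cdot10^4u^2\chi(100|u|)$ and $\kappa_j=9(200j^2)^4$. Fix a smooth even function $\Upsilon$, nondecreasing on $[0,\infty)$, with $\Upsilon(z)=z^2$ for $|z|\le\frac34$ and $\Upsilon(z)=1$ for $|z|\ge\frac78$. For $z\in\R^{qm}$, with $z_0=0$, define
\[
F(z)=F_0(z)+\sum_{l=1}^q\Upsilon(z_{lm}),
\]
where $F_0$ is one of the two functions
\begin{align}
F_0(z)&=\sum_{i=1}^{qm}\psi(z_i-z_{i-1})+\sum_{i\text{ not a root}}\kappa_{j(i)}\Gamma_i(z_i,z_{\pi(i)}),\label{eq:tree}\\
F_0(z)&=48m\sum_{i=1}^{qm}(z_i-z_{i-1})^2.\label{eq:chain}
\end{align}

\begin{lemma}\label{lem:hard}
For either choice of $F_0$, and for any sets $S_i$ as above, $F\ge F(0)=0$ and $\ip{\nabla F(z)}z\ge\gamma F(z)$ for all $z$.
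\end{lemma}
\begin{proof}
Every term is nonnegative and vanishes at $0$. We first show that
\begin{equation}\label{eq:barrier}
|z_{lm}|>\tfrac34\ \text{ and }\ |z_{(l-1)m}|<\tfrac12\quad\Longrightarrow\quad F_0(z)\ge3.
\end{equation}
For~\eqref{eq:chain} this is the Cauchy--Schwarz inequality. For~\eqref{eq:tree}, suppose that $F_0(z)<3$ and write $Y=z_{lm}$. The terms $\psi$ force consecutive coordinates to differ by less than $\frac1{100}\le|Y|/50$. We claim that each node $i$ of block $l$ satisfies
\[
|z_i-Y|\le|Y|\sum_{j=1}^{j(i)}\frac1{100j^2}\le\frac{|Y|}{50}.
\]
This holds at the root. Proceed downward in $i$, so that the claim is known for $i+1$ and $\pi(i)$. Then $|z_i-Y|\le|Y|/25$, and Lemma~\ref{lem:coupling}(ii) applies to $(z_i,z_{\pi(i)})$. Since $\kappa_{j(i)}\Gamma_i<3$, it gives
\[
|z_i-z_{\pi(i)}|\le\frac{|z_{\pi(i)}|}{200j(i)^2}\le\frac{|Y|}{100j(i)^2},
\]
which proves the claim for $i$. The claim for the first node of the block gives $|z_{(l-1)m}|\ge\frac{24}{25}|Y|>\frac12$. This contradiction proves~\eqref{eq:barrier}.

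Lemma~\ref{lem:coupling}(i) and $u\psi'(u)\ge2\psi(u)$ show that $\ip{\nabla F_0}z\ge\frac43F_0$ for~\eqref{eq:tree}. The same is clear for~\eqref{eq:chain}. Hence
\[
\ip{\nabla F}z-\gamma F\ge\frac{F_0}3+\sum_{l=1}^q\big[z_{lm}\Upsilon'(z_{lm})-\gamma\Upsilon(z_{lm})\big].
\]
A summand is at least $z_{lm}^2$ if $|z_{lm}|\le\frac34$, and at least $-\gamma$ otherwise. If no root exceeds $\frac34$ in absolute value, we are done. Otherwise let $l$ be the first index with $|z_{lm}|>\frac34$. If $|z_{(l-1)m}|<\frac12$, then $F_0/3\ge1\ge\gamma q$ by~\eqref{eq:barrier}. If not, then $q\ge l\ge2$, and summand $l-1$ is at least $\frac14\ge\gamma q$. In both cases the right side is nonnegative.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L,M,R>0$, $\gamma,\nu\in(0,1]$, $N\ge1$ and $n\ge5N+4/\gamma$. Put $K=2+\gamma N$. For every deterministic method with $N$ queries to one of the oracles below, there is $f\in\ca W_{L,\gamma,0}\cap\ca H_{M,\nu}$ on $\R^n$, with $\|x_0-x^*\|\le R$, for which the corresponding bound holds.
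\begin{enumerate}
\item[(a)] If the oracle returns $\nabla f$ and $\nabla^2f$, but not $f$, then
\[
f(x^{N+1})-f^*\ge c_\nu\min\Big\{\frac{\gamma^{\nu/2}MR^{2+\nu}}{K^{1+\nu}},\ \frac{LR^2}{K\ln^{10}K}\Big\}.
\]
\item[(b)] If the oracle returns $f$ and $\nabla f$, then
\[
f(x^{N+1})-f^*\ge c\min\Big\{\frac{LR^2}{K^2},\ \gamma^{\nu/2}MR^{2+\nu}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Use~\eqref{eq:tree} for (a) and~\eqref{eq:chain} for (b). We take
\[
f(x)=\lambda F(z(x)),\qquad z_i(x)=1-\ip{e_i}x/\ell_i,
\]
with $\lambda>0$, orthonormal vectors $e_1,\dots,e_{qm}$, and lengths satisfying $\sum_i\ell_i^2\le R^2$. By Lemma~\ref{lem:hard}, $f$ is $\gamma$-weakly-quasi-convex with respect to $x^*=\sum_i\ell_ie_i$. Also $f^*=0$ and $\|x^*\|\le R$. The numbers $\lambda$ and $\ell_i$, specified below, are fixed before the run.

\emph{The oracle.} On receiving $x^k$, choose $e_k$ orthogonal to $x^1,\dots,x^k$ and to the earlier $e_i$. After the output, choose the remaining $e_i$ orthogonal to all $N+1$ points. This is possible because $n\ge qm+N+1$. Thus
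\begin{equation}\label{eq:ones}
z_i(x^k)=1\qquad\text{for all }i\ge k.
\end{equation}
We must check that the answer at $x^k$ is determined once $e_k$ has been chosen. In (b), the vector $z(x^k)$ is known, and $\partial_iF(z(x^k))=0$ for $i>k$. So the value and the gradient are determined.

In (a), define
\[
S_i=\{z_i(x^k):\ i<k<\pi(i),\ k\le N\}.
\]
This set has at most $r_{j(i)}$ elements. Consider query $k$. If $\pi(i)\le k$, then $S_i$ is complete, so $\Gamma_i$ is already determined, as are $e_i$ and $e_{\pi(i)}$. If $\pi(i)>k$, then $z_{\pi(i)}(x^k)=1$ and $z_i(x^k)\in S_i\cup\{1\}$. By Lemma~\ref{lem:coupling}(iv), $\Gamma_i$ has the gradient and Hessian of $h(z_i)$, whichever points join $S_i$ later. These vanish when $i\ge k$. The terms $\psi(z_i-z_{i-1})$ and $\Upsilon(z_i)$ with $i>k$ are constant near the query. Hence the gradient and Hessian of $f$ at $x^k$ do not depend on later choices.

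Since $N\le qm/2$, at least $q/2$ roots have index above $N$. By~\eqref{eq:ones},
\begin{equation}\label{eq:gap}
f(x^{N+1})\ge\lambda q/2.
\end{equation}

\emph{Regularity.} Each coordinate occurs in at most five terms of $F$. The norm of $\nabla^2f$ and its H\"older constant are therefore at most five times their largest values over single terms.

For (a), give a node of depth $j$ the length $\ell^2=R^22^{-j}/(2q(j+1)^2)$. There are $q2^j$ such nodes, so $\sum_i\ell_i^2\le R^2$. A parent is longer than its children. By Lemma~\ref{lem:coupling}(iii), the coupling at a node of depth $j$ has Hessian norm and H\"older constant at most
\[
\frac{C\lambda\kappa_jr_j}{\ell^2}\le C\lambda J^{10}\frac{mq}{R^2},\qquad
\frac{C\lambda\kappa_jr_j^{1+\nu}}{\ell^{2+\nu}}\le C\lambda\,j^{11}2^{-j\nu/2}\,m^{1+\nu}\Big(\frac q{R^2}\Big)^{1+\nu/2},
\]
respectively. The functions $\psi$ and $\Upsilon$ have bounded second and third derivatives, so their terms obey the bounds for $j=J$. Since $\sup_jj^{11}2^{-j\nu/2}<\infty$, the function $f$ is $L$-smooth and lies in $\ca H_{M,\nu}$ for
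\[
\lambda=c_\nu\min\Big\{\frac{MR^{2+\nu}}{m^{1+\nu}q^{1+\nu/2}},\ \frac{LR^2}{mqJ^{10}}\Big\}.
\]

For (b), take $\ell_i^2=R^2/(2q)$ at the roots and $\ell_i^2=R^2/(2qm)$ elsewhere. Then $\|\nabla^2f\|\le C\lambda m^2q/R^2$. Only the terms $\Upsilon$ contribute to the H\"older constant, which is at most $C\lambda(q/R^2)^{1+\nu/2}$. We may therefore take
\[
\lambda=c\min\Big\{\frac{LR^2}{m^2q},\ \frac{MR^{2+\nu}}{q^{1+\nu/2}}\Big\}.
\]
Both bounds now follow from~\eqref{eq:gap} and~\eqref{eq:sizes}.
\end{proof}

A method that uses only gradients is subject to both parts. Comparing them with Theorem~\ref{thm:upper} gives the optimal rate.

\begin{corollary}\label{cor:minimax}
Fix $\gamma,\nu\in(0,1]$. Suppose that $N\ge2$, $n\ge5N+4/\gamma$ and
\[
N^{-2}\le\frac{MR^\nu}L\le\frac{N^\nu}{\ln^{10}N}.
\]
For given $L,M,R>0$, the displayed condition holds for all large $N$. Among deterministic methods that make $N$ gradient queries and use no other oracle, the smallest worst-case error over $f\in\ca W_{L,\gamma,0}\cap\ca H_{M,\nu}$ with $\|x_0-x^*\|\le R$ is
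\[
\Theta\Big(\frac{LR^2}{N^2}+\frac{MR^{2+\nu}}{N^{1+\nu}}\Big).
\]
The implied constants depend only on $\gamma$ and $\nu$. Both versions of Algorithm~\ref{alg} attain this order.
\end{corollary}

\begin{remark}
For fixed $\gamma$, the factor $L+MR$ in Corollary~\ref{cor:lip} thus cannot be replaced by $L$. If $0<MR\le L$ and $N$ is large, Theorem~\ref{thm:lower}(b) shows that Corollary~\ref{cor:lip} is optimal up to an absolute constant, including its dependence on $\gamma$. This holds even among deterministic first-order methods that use function values. In general, the upper and lower bounds for the H\"older term differ by a factor $\gamma^{\nu/2}$, which we have not removed. We do not prove a lower bound for Theorem~\ref{thm:linear}.
\end{remark}

\section{Concluding remarks and an observation on applications}

In applications, $L$ and $M$ are often finite only on bounded sets. This is enough for our upper bound.

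\begin{lemma}\label{lem:local}
Theorem~\ref{thm:upper} remains true if its assumptions on $f$ hold only on the closed ball of radius $42R$ about $x^*$. In particular, let $f\in C^3(\R^n)$ satisfy~\eqref{eq:wqc} with $\mu=0$, and let $x_0$ be arbitrary. Then Algorithm~\ref{alg}, with $t_k=1+\gamma k/100$ and any sufficiently small constant stepsize, satisfies $f(y_k)-f^*=O(1/k^2)$.
\end{lemma}
\begin{proof}
Add $\|y_k\|\le21R$ to the induction in Proposition~\ref{prop:main}. Since $\|g_k\|\le\|y_k\|$, the point $y_k-g_k$ lies in the ball, so $\|g_k\|^2\le2f_k$ still holds. Then~\eqref{eq:coercive} gives $\|y_k\|\le\|v_k\|+c_k\|p_k\|\le7.5R$, and~\eqref{eq:speed} gives $\|y_{k+1}\|\le21R$. All other uses of the assumptions concern the segment $[y_k,y_{k+1}]$. For the last claim, the second and third derivatives of a $C^3$ function are bounded on the ball.
\end{proof}

An example is the generalized linear model studied in~\cite{WW},
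\[
f(x)=\tfrac12\,\mathbb E\big[(\varsigma(\ip ax)-\varsigma(\ip a{x^*}))^2\big].
\]
Suppose that the random input $a$ is bounded and that the link is $C^3$ with $0<\alpha_1\le\varsigma'\le\alpha_2$. Then $f$ is $C^3$ and $\ip{\nabla f(x)}{x-x^*}\ge(2\alpha_1/\alpha_2)f(x)$. Lemma~\ref{lem:local} applies from every starting point, with $\gamma=\min\{1,2\alpha_1/\alpha_2\}$.

The LQR cost is analytic on the set of stabilizing gains, so it has a Lipschitz Hessian on every closed ball in that set. Lemma~\ref{lem:local} applies whenever the ball of radius $42R$ about the optimal gain is stabilizing and~\eqref{eq:wqc} holds on it. We make no claim that~\eqref{eq:wqc} holds for all stabilizing gains.

\end{document}
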